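# Learning Automata from Partially Ordered Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porat and Feldman showed that the regular languages can be identified with polynomial storage from a complete sample in lexicographic order, and that finite storage does not suffice when the order is arbitrary. We ask how much of the order is needed. The teacher must respect a partial order on strings and is otherwise free. We characterize exactly the partial orders that permit each of three degrees of economy. Storage can be finite on every presentation iff every *cofinite* language has finitely many minimal strings. It can be bounded in terms of the target iff every *regular* language has finitely many. It can be polynomial in the size of the target and the length of the examples iff every *finite* language has a number of minimal strings polynomial in the size of its automaton. In particular, sorting the examples by length alone forces exponential storage, and presenting prefixes first allows finite but not bounded storage.

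**Keywords.** Learning, finite automata, order of presentation, space complexity

## 1. Introduction

A learner that discards its examples depends on the order in which they come. Porat and Feldman (1991) made this precise for deterministic finite automata (DFA). In their setting every string is presented exactly once, labelled + or −, and the learner has no bound on the size of the target. In lexicographic order (λ, a, b, aa, …), polynomial storage is enough. In arbitrary order, no finite amount is. It is tempting to conclude that the essential thing is to put simple examples first. But "simpler than" might mean shorter than, a prefix of, or a subsequence of. Which of these will do?

An example shows the difficulty. Suppose that strings over {a, b} arrive by length, in no particular order within a length. So far every label has been −, including those of many strings of length 100. Now comes a long run of positive examples of length 100, all beginning with the same 50 letters $u$. The learner would like to summarize them as $u\{a,b\}^{50}$. This is safe if none of the earlier negative examples of that length began with $u$. However, the learner had no reason to watch for $u$, and those examples will not return. Apparently it must either have remembered which of $2^{50}$ prefixes occurred, or now record up to $2^{50}$ positive examples individually. We will prove that this dilemma cannot be avoided.

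The cause is that $u\{a,b\}^{50}$ and its relatives have many *minimal* strings, that is, many places where the teacher may first enter them. Our main result is that minimal strings are the only obstacle, for all partial orders that never require a longer string before a shorter one.

Section 3 states the characterization and presents an algorithm whose storage is governed by the number of minimal strings. Section 4 proves the corresponding lower bound and then treats bounded and finite storage. Section 5 applies the results to particular orders and considers running time.

## 2. Relation to previous work

Iterative learning goes back to Wiehagen (1976), and Jantke and Beick (1981) showed that its power depends on the order of the data. Porat and Feldman (1991) settled the two extreme orders for DFA and remarked on the wide range of disciplines in between. Their impossibility theorem is the special case of Theorem 1(a) in which there are no constraints. Ibarra and Jiang (1991) and Birkendorf, Böker and Simon (2000) gave efficient algorithms that learn from lexicographically smallest counterexamples. These again concern one fixed linear order. We know of no earlier characterization of the orders that make limited storage possible.

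Limited memory has been studied extensively for general classes of functions and languages (Freivalds, Kinber & Smith, 1995; Kinber & Stephan, 1995; Lange & Zeugmann, 1996; Kötzing & Seidel, 2020). The closest quantitative result is that of Flammarion et al. (2026). They prove that identifying DFA of known size from *positive* examples in *arbitrary* order needs exponential memory. Our learner does not know the size, but has much better data. Our exponential bound holds for a complete labelled sample that is in lexicographic order except at one length, which arrives in three sorted batches.

We use several known ideas: identification by enumeration (Gold, 1967), halving (Barzdin & Freivalds, 1972; Littlestone, 1988), and compressing a sample to the mistakes of a predictor (Floyd & Warmuth, 1995). For a linear order they suffice. For a partial order the learner does not know when a past string arrived, so it does not know which predictor to replay. The voting rule of Section 3.2 overcomes this. Section 4.3 combines a locking argument in the manner of Blum and Blum (1975) with the splicing of presentations used by Porat and Feldman.

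## 3. Learning under a partial order

### 3.1. Notation and definitions

The alphabet $\Sigma=\{a,b,\dots\}$ is fixed and has at least two letters. Constants may depend on it.

- A language is identified with its labelling of $\Sigma^*$. Its *size* is the number of states of its minimal complete DFA. $\mathcal R_n$ is the set of languages of size at most $n$, so $\log|\mathcal R_n|=O(n\log n)$.
- $H_1,H_2,\dots$ is an effective list of the regular languages, without repetition, by nondecreasing size. "The first language" refers to this list.
- A *curriculum* is a partial order $\preceq$ on $\Sigma^*$ such that $x\preceq y$ implies $|x|\le|y|$. It is *graded* if $|x|<|y|$ implies $x\prec y$.
- We write $\mathrm{pre}(x)=\{y:y\prec x\}$ and ${\downarrow}x=\mathrm{pre}(x)\cup\{x\}$. The set of $\preceq$-minimal strings of $X$ is $\min X$.
- A *history* is a finite sequence of distinct labelled strings in which each $x$ comes after all of $\mathrm{pre}(x)$. Its *content* is its set of strings. A *presentation* of $L$ is an infinite sequence of this kind that lists all of $\Sigma^*$, labelled according to $L$.

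Every history consistent with $L$ extends to a presentation of $L$: list the remaining strings by length, respecting $\preceq$ within each length. We also use two standard facts. Distinct languages of sizes $m$ and $n$ differ on a string shorter than $m+n$. A finite language of size $n$ contains only strings shorter than $n$.

**Definition.** A *learner* has memory states in $\{0,1\}^*$, an initial state, an update map from a state and an example to a state, and a map from states to DFA, called its guess. On every presentation of every regular $L$, its guesses must converge to the minimal DFA for $L$. The learner has

- *finite storage* if it visits finitely many states on each such presentation;
- *bounded storage* if, for each regular $L$, the set $Q(L)$ of states reached by histories consistent with $L$ is finite;
- *polynomial storage* if $s(n,\ell)$ is bounded by a polynomial. Here $s(n,\ell)$ is the greatest length of a state reached by a history that has content in $\Sigma^{\le\ell}$ and is consistent with a language in $\mathcal R_n$.

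The learner may depend on the curriculum. Since a curriculum need not be decidable, we do not require the learner's maps to be computable. This strengthens the lower bounds. For each learner we construct, we say when it is an algorithm.

**Theorem 1.** *A curriculum admits a learner with*

*(a) finite storage iff $\min R$ is finite for every cofinite $R$;*

*(b) bounded storage iff $\min R$ is finite for every regular $R$;*

*(c) polynomial storage iff there is a polynomial $P$ such that $|\min R|\le P(n)$ for every finite $R$ of size $n$.*

*For a graded curriculum, the condition in (c) is also equivalent to the existence of a learner whose storage is polynomial in $n$ alone.*

Part (c) has a quantitative form. Let
$$\nu(n,\ell)=\max\{\,|\min(H\triangle L)\cap\Sigma^{\le\ell}| : H,L\in\mathcal R_n\}.$$

**Theorem 2.** *For every curriculum there is a learner such that, for all $n,\ell\ge2$,*
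$$s(n,\ell)=O\big(\nu(2n,\ell)\,\ell\, n\log n+\ell^2\big).$$
*Every learner satisfies*
$$s(2n+2\ell+2,\ \ell)\ \ge\ \big\lfloor\sqrt{\nu(n,\ell)/2}\,\big\rfloor .$$

### 3.2. The learning algorithm

The learner predicts the label of each string from the labels of its predecessors, and stores the string only if the prediction fails. The essential property is that a prediction, once defined, is never revised. Past labels can then be recomputed without knowing the order in which they arrived.

Besides its guess, the learner keeps

- a table $E$ of labelled strings, the *exceptions*;
- a sequence of strings $x_1,\dots,x_k$, the *anchors*;
- the minimal DFA of a language $G$;
- for each length up to the greatest seen, the number of examples of that length.

Initially $E$ is empty, $k=0$, and both $G$ and the guess are $H_1$.

For $0\le j\le k$ put $D_j={\downarrow}x_1\cup\dots\cup{\downarrow}x_j$. Let $m_j$ be the least power of two for which some language in $\mathcal R_{m_j}$ agrees with $G$ on $D_j$. Let $V_j$ be the set of all such languages in $\mathcal R_{m_j}$. These sets are determined by the memory and are not stored.

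A *pattern at $x$* is a labelling of ${\downarrow}x$. It is *$j$-popular* if more than half of the languages in $V_j$ agree with it on all of ${\downarrow}x$. For given $x$ and $j$, at most one pattern is $j$-popular.

Let $p$ be a labelling of $\mathrm{pre}(x)$. Take the **least** $j\le k$ such that $p$ extends to a $j$-popular pattern at $x$, and let $\mathit{predict}(x,p)$ be the label which that pattern gives to $x$. We say that stage $j$ makes this prediction. If there is no such $j$, the prediction is undefined.

Finally, $\mathit{recall}(x)$ is defined by recursion on $\preceq$. If $x$ is in $E$, it is the stored label. Otherwise it is $\mathit{predict}(x,p)$, where $p$ is the restriction of $\mathit{recall}$ to $\mathrm{pre}(x)$. Figure 1 gives the update.

```
on receiving the string w with label e:
    p ← recall restricted to pre(w);
        {p agrees with the target}
    if predict(w, p) is undefined then
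        add (w, e) to E;
        G ← the first language that agrees with G on D_k,
              agrees with p on pre(w), and gives w the label e;
        append w to the anchors
    else if predict(w, p) ≠ e then
        add (w, e) to E;
        {recall is correct on every string received}
    increase the counter for length |w|;
    r ← the least length of which some string is still missing;
    guess the first language that agrees with recall
          on all strings shorter than r
```
*Figure 1.* The update of the memory.

### 3.3. The correctness proof

Let the target $L$ have size at most $n$. We claim that two invariants hold after every history consistent with $L$.

(1) *Anchoring:* $G$ is the first language that agrees with $L$ on $D_k$.

(2) *Recoverability:* Every string $x$ received is either in $E$ with its true label, or is absent from $E$ and satisfies $\mathit{predict}(x,L|_{\mathrm{pre}(x)})=L(x)$.

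Both hold initially. The content of a history is closed under predecessors, so induction on $\preceq$ turns (2) into the following fact.

*Fact 1.* $\mathit{recall}(x)=L(x)$ for every string $x$ received.

Suppose the invariants hold when $w$ arrives. All of $\mathrm{pre}(w)$ has been received, so $p=L|_{\mathrm{pre}(w)}$. If $w$ becomes an anchor, the conditions imposed on the new $G$ say exactly that it agrees with $L$ on $D_k\cup{\downarrow}w$. This preserves (1).

The old and new $G$ agree on the old $D_k$, so the existing sets $V_0,\dots,V_k$ do not change. Because the least applicable stage is used, appending a stage alters no prediction that was already defined. Hence (2) persists for earlier strings. It holds for $w$ by construction.

By Fact 1, the guess is the first language that agrees with $L$ on strings shorter than $r$. It has size at most $n$, and so equals $L$ once $r\ge2n$. This eventually happens on every presentation.

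### 3.4. Complexity analysis

*Fact 2.* There are $O(n\log n)$ anchors.

*Proof.* The numbers $m_j$ are nondecreasing, and $m_j<2n$ because $L$ agrees with $G$ on $D_j$. When $x_{j+1}$ was appended, its prediction was undefined. In particular, the true pattern at $x_{j+1}$ was not $j$-popular. So $m_{j+1}=m_j$ implies $|V_{j+1}|\le|V_j|/2$. Thus at most $1+\log_2|\mathcal R_m|$ stages have $m_j=m$. Sum over the powers of two below $2n$. ∎

*Fact 3.* Each stage makes at most $2\nu(2n,\ell)$ wrong predictions on examples of length at most $\ell$.

*Proof.* Let $X$ be the set of these examples for stage $j$, and let $x\in X$. The $j$-popular pattern at $x$ agrees with $L$ on $\mathrm{pre}(x)$ and differs from $L$ at $x$. Therefore $x\in\min(H\triangle L)$ for more than half of the languages $H\in V_j$. Counting the pairs $(x,H)$ gives
$$|X|\,|V_j|/2\ \le\ \sum_{H\in V_j}|\min(H\triangle L)\cap\Sigma^{\le\ell}|\ \le\ |V_j|\,\nu(2n,\ell).\qquad∎$$

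This is the reason for voting on whole patterns. With a separate vote on each string, an error of the majority need not be a minimal error of any voter.

By Facts 2 and 3, $E$ has $O(\nu(2n,\ell)\,n\log n)$ entries of $O(\ell)$ bits each, and the anchors are among them. The two automata take $O(n\log n)$ bits and the counters take $O(\ell^2)$. This proves the upper bound of Theorem 2.

If $\preceq$ is decidable, the learner is an algorithm. If $\preceq$ is decidable in polynomial space, then the scratch space of an update is polynomial in $n$, $\ell$ and $|E|$. To see this, avoid the recursion in $\mathit{recall}$ as follows. We need its values on $Y=\mathrm{pre}(w)$ and on $Y=\Sigma^{<r}$. Search for the first language $H$ such that, for every $y\in Y$, $H(y)$ is the stored label if $y$ is in $E$, and is $\mathit{predict}(y,H|_{\mathrm{pre}(y)})$ otherwise. The target passes this test, and by induction any language that passes it agrees with the target on $Y$. All the tests are loops, nested to a fixed depth, over stages, strings of length at most $\ell$, and automata with fewer than $2n$ states.

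*Fact 4.* A graded curriculum admits a learner that uses $O(\nu(2n,3n)\,n^2\log n)$ bits throughout the presentation.

*Proof.* Omit the counters and use $G$ as the guess. If $|w|\ge3n$, then $\mathrm{pre}(w)$ contains all strings shorter than $3n$. So $L$ is the only language in $\mathcal R_{2n}$ that agrees with $L$ on $\mathrm{pre}(w)$. The prediction for $w$ is therefore defined iff some $V_j$ is $\{L\}$, and in that case it is correct.

Consider the first example of length $3n$. Either some $V_j$ is already $\{L\}$, and then so are all later ones, or this example becomes an anchor. In both cases $V_k=\{L\}$ afterwards. Since $G\in V_k$, we have $G=L$, and the memory never changes again. Apply Facts 2 and 3 with $\ell=3n$. ∎

## 4. The storage that every learner needs

All of the lower bounds rest on one observation.

**Lemma 1.** *Two histories with the same content and different labellings lead to different states.*

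*Proof.* Otherwise, continue both with the same listing of the remaining strings, all labelled −. This gives presentations of two different finite languages on which the guesses eventually coincide. ∎

### 4.1. Polynomial storage

*Proof of the lower bound of Theorem 2.* Let $H,L\in\mathcal R_n$, and suppose that $A=\min(H\triangle L)\cap\Sigma^{\le\ell}$ has at least $2k^2$ strings, where $k\ge1$. Put $n'=2n+2\ell+2$. Let $Q$ be the set of states reached by histories that have content in $\Sigma^{\le\ell}$ and are consistent with a language in $\mathcal R_{n'}$. There are only $2^k-1$ binary strings shorter than $k$, so it suffices to prove $|Q|\ge2^k$. Assume that $|Q|<2^k$.

Sort $A$ in dictionary order, and take $k$ consecutive blocks $B_1,\dots,B_k$ of $2k$ strings each. Let $L_i$ agree with $L$ on the dictionary interval from the first string of $B_i$ to the last, and with $H$ elsewhere. If $w$ is a prefix of neither endpoint, then $w\Sigma^*$ lies wholly inside or wholly outside the interval. The residual $\{z:wz\in L_i\}$ is then a residual of $L$ or of $H$. There are at most $2\ell+2$ other strings $w$, so $L_i\in\mathcal R_{n'}$.

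Let $D=\bigcup_{x\in A}\mathrm{pre}(x)$. This set is closed under predecessors and is disjoint from $H\triangle L$. Fix a history $\delta$ with content $D$, labelled according to $H$. After $\delta$, the strings of $A$ may come in any order. For $S\subseteq B_1\cup\dots\cup B_k$, define:

- $\alpha(S)$, the history consisting of $\delta$ followed by $S$, labelled according to $H$;
- $c(S)\in Q$, the state reached by $\alpha(S)$;
- $\beta_i(S)$, the list of $B_i\setminus S$, labelled according to $L$.

Here $S$ and $B_i\setminus S$ are listed lexicographically. Call $i$ *vacant at a state $c$* if $c=c(S')$ for some $S'$ disjoint from $B_i$. This property depends only on $i$ and $c$.

Suppose $i$ is vacant at $c(S)$, with witness $S'$. Then $\alpha(S)\beta_i(S)$ reaches the same state as $\alpha(S')\beta_i(S)$. The latter is a history consistent with $L_i$, so that state belongs to $Q$.

Now fix $i$ and $S\setminus B_i$, and let $S\cap B_i$ vary. The histories $\alpha(S)\beta_i(S)$ all have the same content. Their labellings are different, since $H$ and $L$ disagree throughout $B_i$. By Lemma 1 they reach different states. Hence $i$ is vacant at $c(S)$ for at most $|Q|$ of the $2^{2k}$ values of $S\cap B_i$.

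Given $J\subseteq\{1,\dots,k\}$, choose $S$ uniformly among the subsets of $\bigcup_{i\in J}B_i$. Every $i\notin J$ is vacant at $c(S)$. The probability that some $i\in J$ is vacant is at most $k|Q|2^{-2k}<k2^{-k}<1$. So there is a state in $Q$ whose vacant indices are exactly those outside $J$. The $2^k$ choices of $J$ give $2^k$ different states, a contradiction. ∎

*Proof of Theorem 1(c) and of the graded case.* If $H,L\in\mathcal R_n$, then $(H\triangle L)\cap\Sigma^{\le\ell}$ is a finite language of size at most $n^2(\ell+2)$. Its minimal strings are $\min(H\triangle L)\cap\Sigma^{\le\ell}$. So the condition in (c) makes $\nu$ polynomially bounded, and Theorem 2 and Fact 4 supply the learners. Conversely, for any learner and any finite $R$ of size $n$,
$$|\min R|\le\nu(n,n)\le2\big(s(4n+2,n)+1\big)^2.\qquad∎$$

### 4.2. Bounded storage

We write $+X$ and $-X$ for a list $X$ with all labels positive or all labels negative. Subsets of an antichain are listed lexicographically.

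*Proof of Theorem 1(b), sufficiency.* Keep only a table $E$ of wrongly predicted examples, with a simpler rule of prediction. Let $\mathit{predict}(x,p)$ be the label of $x$ in the first language that agrees with $p$. This rule never changes, so $\mathit{recall}$, defined as before, is correct on every string received.

Let the target be $L=H_t$. An exception $x$ was predicted by some $H_i$ with $i<t$ that agrees with $L$ on $\mathrm{pre}(x)$. Thus the strings in $E$ always belong to
$$\bigcup_{i<t}\min(H_i\triangle L).$$
This set is finite and does not depend on the presentation. So the storage is bounded, $E$ converges, and for its final value $\mathit{recall}$ equals $L$ everywhere. Let the guess be the minimal DFA for $\mathit{recall}$ when that language is regular, and arbitrary otherwise. ∎

If $\preceq$ is decidable and has no maximal string, the guess can be made computable. Keep also an index $i$, initially 1, and guess $H_i$. On receiving $w$, increase $i$ until $H_i$ agrees with $\mathit{recall}$ on ${\downarrow}w$. The index never passes $t$. Its limit is $t$, because every string lies below infinitely many examples.

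*Proof of necessity.* Suppose that a learner has bounded storage, and that $R$ is regular with $\min R$ infinite. Put $N=|Q(\emptyset)|$. Choose disjoint finite sets $B_1,\dots,B_N\subseteq\min R$ in succession so that
$$2^{|B_j|}>|Q(R_j)|,\qquad\text{where } R_j=R\setminus(B_1\cup\dots\cup B_{j-1}).$$
Let $\delta$ be a history with negative labels whose content consists of the strict predecessors of the strings in these sets. This content is disjoint from $R$.

For $1\le j\le N+1$, let $P_j$ be the set of states reached by the histories $\delta(-S)$ with $S\subseteq B_1\cup\dots\cup B_{j-1}$. These sets form an increasing chain of nonempty subsets of $Q(\emptyset)$. So $P_j=P_{j+1}$ for some $j\le N$.

For each $T\subseteq B_j$ there is then an $S\subseteq B_1\cup\dots\cup B_{j-1}$ such that $\delta(-T)$ and $\delta(-S)$ reach the same state. Consequently, so do
$$\delta\,(-T)\,(+(B_j\setminus T))\qquad\text{and}\qquad\delta\,(-S)\,(+(B_j\setminus T)).$$
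The second history is consistent with $R_j$, so this state is in $Q(R_j)$. By Lemma 1, the histories of the first kind reach $2^{|B_j|}$ different states. This contradicts the choice of $B_j$. ∎

### 4.3. Finite storage

*Proof of Theorem 1(a), sufficiency.* The learner keeps an index $i$, initially 1, and a finite table of labels, initially empty. Its guess is the minimal DFA for $H_i$ overridden by the table. It has two modes and begins idle.

- When *idle*, it ignores examples that agree with the guess. An error on a string in the table is corrected in place. Any other error starts a recording, beginning with that example.
- When *recording*, it writes every example into the table and keeps the set $T$ of strings of the current recording. Let $F_T$ be the set of strings $y$ such that no $x\in T$ satisfies $x\preceq y$. As soon as $F_T$ is finite, the learner enters those strings of $F_T$ that are not yet in the table, with their labels in $H_i$. It then increases $i$ by one, clears $T$, and becomes idle.

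Let $S$ be the content of the history just before a recording. It is closed under predecessors and disjoint from $T$, so $S\subseteq F_T$. Thus, when $i$ changes, every string received is in the table. By induction, the guess always agrees with all examples received.

Every recording ends. Indeed, $\min(\Sigma^*\setminus S)$ is finite, and once all its strings are in $T$ we have $F_T=S$. A recording starts only when $H_i$ differs from the target, so $i$ never passes the index of the target. After the last recording the table has a fixed domain, and each entry is corrected at most once. Hence the memory converges, and the final guess agrees with every example. ∎

This learner is an algorithm whenever one can decide if $F_T$ is finite and, if so, list it. For the converse we need a lemma.

**Lemma 2.** *Suppose that a learner has finite storage, and that the history $\sigma$ is consistent with a regular $L$. Then $\sigma$ has an extension consistent with $L$ whose further extensions consistent with $L$ reach only finitely many states.*

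*Proof.* Otherwise, for $r=0,1,2,\dots$, extend the current history to reach a state not yet visited, and then to include all strings of length at most $r$. This builds a presentation of $L$ with infinitely many states. ∎

*Proof of Theorem 1(a), necessity.* Suppose that a learner has finite storage, and that $F$ is finite with $A=\min(\Sigma^*\setminus F)$ infinite. After any history whose content includes $F$, the unused strings of $A$ may come in any order.

Apply Lemma 2 to the language $\emptyset$ and a negative history whose content includes $F$. Continue the resulting history with the unused strings of $A$, labelled −. Some state recurs infinitely often. Cutting at its occurrences gives a negative history $\sigma$ and disjoint nonempty lists $X_1,X_2,\dots$ of strings of $A$ unused in $\sigma$. Each $\sigma(-X_i)$ reaches the same state as $\sigma$.

Now apply Lemma 2 to $\sigma$ and the complement of its content. We obtain an extension $\sigma\tau$ in which $\tau$ has positive labels. Discard the finitely many $X_i$ that meet $\tau$. The histories $\sigma\tau(+X_i)$ reach finitely many states, so two of them, with indices $i\ne j$, reach the same state. It follows that the histories
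$$\sigma\,(-X_i)\,\tau\,(+X_j)\qquad\text{and}\qquad\sigma\,(-X_j)\,\tau\,(+X_i)$$
reach the same state. This contradicts Lemma 1 and completes the proof of Theorem 1. ∎

## 5. Particular disciplines of presentation

### 5.1. Familiar orders

Bounded storage implies finite storage. The table shows that all six combinations compatible with this implication occur.

| | $x$ must come before $y\neq x$ when | Finite | Bounded | Polynomial |
|---|---|---|---|---|
| 1 | never | no | no | no |
| 2 | $x$ is a prefix of $y$ (likewise suffix, or factor) | yes | no | no |
| 3 | $x$ is shorter than $y$ (likewise a subsequence of $y$) | yes | yes | no |
| 4 | the lengths are equal and $x$ is lexicographically earlier | no | no | yes |
| 5 | as in 4, or $x\in a^*$ and $x$ is shorter than $y$ | yes | no | yes |
| 6 | $x$ is lexicographically earlier | yes | yes | yes |

In rows 1–3, the language $\Sigma^\ell$ is an antichain accepted by a DFA with $\ell+2$ states. In rows 4–6, a language has at most one minimal string of each length. This settles the last column.

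In rows 1 and 4, $\min\Sigma^*$ is infinite. In rows 2 and 5, a language containing all strings of length at least $r$ has no minimal string longer than $r$. However, $ab^*a$ and $ba^*$, respectively, are infinite antichains. In rows 3 and 6 every antichain is finite; for subsequences this is the theorem of Higman (1952).

For presentation by length, $\nu(\ell+2,\ell)\ge|\Sigma|^\ell$. Theorem 2 and Fact 4 therefore show that **the optimal storage is $2^{\Theta(n)}$ bits**.

Large antichains are not themselves the obstacle. Choose $A\subseteq\Sigma^*$ by independent fair coin tosses. Consider the graded curriculum that presents, at each length, first the strings outside $A$ in lexicographic order and then those in $A$ in any order. Let $X_i$ be the set of shortest strings of $H_i$. Then $|\min H_i|\le1$ unless $X_i\subseteq A$, in which case $\min H_i=X_i$. The probability that $A$ contains some $X_i$ with $|X_i|\ge2\log_2(2i)$ is at most $\sum_i(2i)^{-2}<1/2$. Almost surely, $A$ contains at least a third of the strings of every large length.

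So for some $A$, a third of the strings of every large length may be shuffled freely, while every language of size $n$ has $O(n\log n)$ minimal strings. Storage polynomial in $n$ then suffices.

### 5.2. Sorted batches

Suppose that the strings arrive by length, and that each length is delivered in a few consecutive batches. The teacher chooses the batches, and each is sorted lexicographically. This discipline is not a curriculum, but the same methods apply.

**Theorem 3.** *With at most two batches per length, polynomial storage suffices. With three, $s(n,n)=2^{\Omega(n)}$ for every learner, even if only one length is split.*

*Proof.* For the lower bound, use the argument of Section 4.1 for the order by length, with $H=\emptyset$, $L=\Sigma^\ell$, and $\delta$ in lexicographic order. Every history in that argument uses at most two batches of length $\ell$. Listing the remaining strings lexicographically, as in Lemma 1, adds one more.

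For the upper bound, remember the previous string, and regard the first batch as ending at the first descent or at the end of the length. During the first batch, store the mistakes of the following predictor. It takes a majority vote among the languages in $\mathcal R_m$ consistent with the stored mistakes of this batch, where $m$ is the least power of two for which there are any. As in Fact 2, it makes $O(n\log n)$ mistakes. Since the batch is sorted, the vote on a string $y$ is determined by the stored mistakes smaller than $y$. So the label of any string known to have been in the first batch can be recomputed.

Every string skipped by the second batch, including those left at the end of the length, was in the first. The learner can therefore merge the two batches and feed the result, in lexicographic order, to the polynomial-space algorithm of Porat and Feldman. ∎

### 5.3. Update time

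The algorithm of Figure 1 takes exponential time. Under a standard assumption, no polynomial-time replacement works for all curricula, even when $\nu=1$. The assumption is that there are pseudorandom functions $g_\kappa:\{a,b\}^t\to\{+,-\}$, computable by bounded fan-in circuits of depth $O(\log t)$, that polynomial-size oracle circuits cannot distinguish from random functions. Naor and Reingold (2004) give number-theoretic constructions. We use the repeated-input encoding familiar from Pitt and Warmuth (1990) and Kearns and Valiant (1994).

**Theorem 4.** *Under this assumption, there is a graded linear curriculum, decidable in polynomial time, for which no learner with polynomial storage has a polynomial-time update map.*

*Proof.* By Barrington (1989), circuits of logarithmic depth can be simulated by width-5 branching programs of polynomial length. Pad the programs for the $g_\kappa$ to length $t^c$, for a constant integer $c$, and put $\ell=t^{c+1}$. A DFA can execute one instruction while reading each copy of $w$ in the string $w^{t^c}$. Hence there is a language $L_\kappa\subseteq\Sigma^\ell$ of size at most $5\ell+6$ that gives this string the label $g_\kappa(w)$.

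Order the strings by length. At length $t^{c+1}$, put first the strings $w^{t^c}$ with $w\in\{a,b\}^t$. Break all ties lexicographically.

Suppose that a learner with both properties exists, and let $m=s(5\ell+6,\ell)$. This is polynomially bounded in $t$, so $m+2\le2^t$ for large $t$. Build into a circuit the state reached after all strings shorter than $\ell$ have been labelled −. The circuit queries its oracle on the first $m+2$ strings $w$ and feeds the corresponding examples to the learner. It rejects as soon as the state exceeds $m$ bits, and accepts otherwise.

This circuit has polynomial size, and it always accepts $g_\kappa$. By Lemma 1, the $2^{m+2}$ possible sequences of labels lead to different states, of which fewer than $2^{m+1}$ have at most $m$ bits. So it accepts a random function with probability less than $1/2$, contrary to the assumption. ∎

Three questions remain open. Theorem 2 leaves a gap between $\sqrt\nu$ and $\nu$. Storage polynomial in $n$ alone has been characterized only for graded curricula. Finally, Theorem 4 suggests that minimal strings do not determine when updates can be fast, and we do not know what does.
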